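# The Limits of Estimating Density Functionals from $k$-NN Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divergences can be estimated without density estimation by combining the error rates of $k$-NN classifiers trained on an ensemble of sample sizes. In this paper we determine how much these error rates reveal. For the squared Hellinger distance, the best worst-case root mean squared error is asymptotically $\pi\beta/(2\log N)\approx0.44/\log N$, where $\beta$ is Bernstein's constant. This holds over large Hölder balls of any smoothness, in any dimension. The lower bound covers every function of the error rates, linear or not. It is matched by a new ensemble that aligns the biases of the classifiers instead of cancelling them. We also find the exact constant for the mutual information, where the error has order $1/\log^2N$, and show that a polynomial rate requires the functional to be analytic in the posterior.

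## I. Introduction

Divergences measure how well two classes can be separated, and many non-parametric estimators are available for them. Under suitable regularity, kernel ensembles [1], neighbor counts [2] and weighted neighbor distances [3] all reach the parametric mean squared error (MSE) rate $\mathcal O(N^{-1})$. Another strategy expands the divergence in basis functionals that can be estimated directly from a neighbor graph [4].

Wisler, Moon and Berisha [5] proposed the asymptotic $k$-NN error rates [6] as such a basis. Starting from the bias expansion of [7], they combine several training sizes to estimate each basis element at the parametric rate. This rate carries over to any fixed finite combination. However, their application, the Hellinger distance, is not a finite combination. Consistency requires more and more terms, and the weights on those terms amplify the noise. We therefore ask: *given the error rates for all $k$ and for an ensemble of training sizes, how accurately can the functional be recovered?* To our knowledge this question has not been studied.

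For the Hellinger distance and the mutual information the accuracy is logarithmic, and we find the exact constants. Section III constructs an estimator, and Section IV shows that no function of the error rates does better. The raw samples allow a polynomial rate for the Hellinger distance over the same densities, so the loss is caused by keeping only the error rates.

Polynomial approximation and moment matching for non-smooth functionals go back to [8]. Cai and Low [9] obtained Bernstein's constant as a sharp minimax constant in a Gaussian model, and Polyanskiy and Wu [10] combine two-point duality with complex analysis. We use these ideas. Our problem is related to the Hausdorff moment problem, whose instability is classical [11]. Recent rates for majority voting [12] assume that the vote counts are observed. Here only totals of wrong decisions are observed. These totals are dependent through the training data and carry a finite-sample bias, and the new arguments deal with these two features.

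## II. Error Rates as Basis Functions

Let $(X,Y)\in\mathbb R^d\times\{0,1\}$ have equal priors and class densities $f_0,f_1$. Write $P_X$ for the law of $X$ and $\eta=f_1/(f_0+f_1)$ for the posterior. For $s>0$, let $\mathcal F(d,s,B)$ contain the pairs supported in $[0,1]^d$ with Hölder norms $\|f_y\|_{C^s(\mathbb R^d)}\le B$.

We estimate $G=\mathbb E\,g(\eta(X))$ for continuous $g$. Exchanging the classes changes no error rate, so we assume $g(\eta)=g(1-\eta)$. Then
$$g(\eta)=\varphi(\sqrt z),\qquad z=4\eta(1-\eta),$$
for an even continuous function $\varphi$ on $[-1,1]$.

A *design* consists of $L$ subsamples, of sizes $M_i=l_iN$, from a pool of $N$ i.i.d. training points. Their indices are fixed in advance and may overlap. Each subsample has its own held-out set of $N$ points. On it we record the error rate $\hat R_{k,i}$ of the Euclidean $k$-NN classifier for every odd $k\le M_i/4$. An *error-rate estimator* $\hat G$ is any function of this table, and its risk is
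$$\mathcal R(\hat G)=\sup_{\mathcal F(d,s,B)}\big(\mathbb E(\hat G-G)^2\big)^{1/2}.$$
We measure a design by $\Lambda=\sum_i1/l_i$, so that $L\le\Lambda$ and $M_i\ge N/\Lambda$. In [5] the $l_i$ are fixed, so $\Lambda$ is constant. Below, $C$ and $c$ denote positive constants that depend only on parameters held fixed as $N\to\infty$.

**The basis.** Let $\psi_k(\theta)=\Pr[\mathrm{Bin}(k,\theta)>k/2]$ and $\psi_{-1}=\frac12$. The limiting error rate is $R_k(\infty)=\mathbb E[\eta+(1-2\eta)\psi_k(\eta)]$. Two extra votes change a majority only if its margin is one and both votes oppose it. This gives the classical identity (cf. [13])
$$\psi_{2m-1}(\eta)-\psi_{2m+1}(\eta)=b_m(1-2\eta)z^m,\qquad b_m=\tfrac12\tbinom{2m}{m}4^{-m}\in\Big[\tfrac1{4m+2},\tfrac12\Big].\tag{1}$$
Since $(1-2\eta)^2=1-z$, successive error rates differ by $b_m\mathbb E[z^m(1-z)]$. The table thus supplies noisy power moments of $z$.

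**The two functionals.** We index the squared Hellinger distance $H^2=1-\int\sqrt{f_0f_1}$ by $\gamma=1$. We index the mutual information $I(X;Y)$, which is the Jensen–Shannon divergence, by $\gamma=2$. In both cases
$$\varphi-\kappa_\gamma\in C^3[-1,1],\qquad \kappa_1(t)=-|t|,\quad \kappa_2(t)=\tfrac12t^2\log|t|.\tag{2}$$
For $H^2$ this holds because $\varphi(t)=1-|t|$. For $I$, put $\eta=(1-\sqrt{1-t^2})/2=t^2/4+\mathcal O(t^4)$. Then $\varphi=\log2+\eta\log(t^2/4)+(1-2\eta)\log(1-\eta)$, which gives (2) on $(-1,1)$. Near $t=\pm1$, $g$ is an even analytic function of $1-2\eta$, hence analytic in $1-t^2$.

With the raw samples, $H^2$ has a polynomial rate on $\mathcal F$. Indeed, histograms $\hat f_y$ have polynomially small expected $L^1$ error, and the plug-in error is at most $\sum_y\|\hat f_y-f_y\|_1^{1/2}$.

**Approximation.** For a continuous real function $u$ of polynomial growth, let $A_\sigma(u)$ be its uniform distance on $\mathbb R$ from the entire functions of exponential type at most $\sigma$. Let $\mathcal S_\sigma$ be the real functions whose Fourier transforms are smooth and compactly supported in $\{|\omega|>\sigma\}$. Then
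$$A_\sigma(u)=\sup\Big\{\int u\phi:\ \phi\in\mathcal S_\sigma,\ \|\phi\|_1\le1\Big\}.\tag{3}$$
By the Paley–Wiener–Schwartz theorem, a function of polynomial growth annihilates $\mathcal S_\sigma$ exactly when it agrees a.e. with an entire function of type at most $\sigma$. This gives "$\ge$". For "$\le$", apply the Hahn–Banach theorem in $L^1$ and subtract the resulting bounded function from $u$.

Define
$$\beta_\gamma=A_1(\kappa_\gamma),\qquad C_\gamma^*=\beta_\gamma(\pi/2)^\gamma.$$
Away from the origin, the Fourier transform of $\kappa_\gamma$ is a nonzero multiple of $|\omega|^{-\gamma-1}$, so $0<\beta_\gamma<\infty$. The number $\beta_1=0.28016\ldots$ is Bernstein's constant [14], [15].

We use two further classical bounds [14]. If $F$ has type at most $\sigma$ and $|F(x)|\le C_0(1+|x|)^j$ on $\mathbb R$, then
$$|F(\zeta)|\le C_jC_0(1+|\zeta|)^je^{\sigma|\operatorname{Im}\zeta|}.\tag{4}$$
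If $P(z)=\sum_{j\le n}P_jz^j$ is bounded by $C_0$ on $[0,1]$, then
$$|P_j|\le C_0e^{2nr}r^{-2j}\qquad\text{for every }r>0.\tag{5}$$
This follows from Cauchy's estimate and Bernstein's inequality $|P(t^2)|\le C_0(r+\sqrt{1+r^2})^{2n}$ for $|t|\le r$.

**Variance.** Given $M$ training points, let $\mathcal V$ be the set of $x$ that have $X_1$ among their $k$ nearest neighbors.

*Lemma 1:* $\mathbb E[P_X(\mathcal V)^2\mid X_1]\le C(k/M)^2$, and $\operatorname{Var}\hat R_{k,i}\le Ck^2/M_i$.

*Proof of Lemma 1:* Let $v(x)$ be the $P_X$-mass of the ball about $x$ of radius $\|x-X_1\|$. By [16, Lemma 11.1], $P_X\{x:v(x)\le v\}\le C_dv$. Also,
$$\Pr[x\in\mathcal V\mid X_1]=\Pr[\mathrm{Bin}(M-1,v(x))<k]\le2^ke^{-Mv(x)/2}.$$
Minkowski's inequality therefore bounds the conditional $L^2$ norm of $P_X(\mathcal V)$ by $C_d\int_0^\infty\min(1,2^{k/2}e^{-Mv/4})\,dv\le Ck/M$.

The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$ whenever $Z_j$ does not depend on sample $j$. Deleting the first training point changes the conditional error probability by at most $P_X(\mathcal V)$, so that probability has variance at most $Ck^2/M$. The held-out set adds at most $1/(4N)$. ∎

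## III. Ensemble Alignment of the Basis

An optimal approximation of $g$ needs weights almost as large as $\sqrt N$. When $s$ is small or $d$ is large, the biases can be far above $N^{-1/2}$, and such weights would amplify them. We avoid this by choosing the training sizes so that the classifiers all see the *same* smoothed posterior.

Let $\eta_v(x)$ be the $P_X$-average of $\eta$ over the ball about $x$ of mass $v$. The ball that reaches the $(k+1)$th of $M$ neighbors has a mass with density
$$h_{k,M}(v)=\frac{M(M-1)\cdots(M-k)}{k!}\,v^k(1-v)^{M-k-1}.$$
Given this mass $v$, the number of ones among the $k$ nearest labels is $\mathrm{Bin}(k,\eta_v(x))$. The expected error rate is therefore
$$R_k(M)=\int_0^1h_{k,M}(v)\,\mathbb E\big[\eta+(1-2\eta)\psi_k(\eta_v)\big]\,dv.\tag{6}$$

With $s'=\min(s,1)$ and $a=s'/(s'+d)$, we have uniformly on $\mathcal F$
$$\mathbb E|\eta_v(X)-\eta(X)|\le Cv^a.\tag{7}$$
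To see this, let $\bar f_y$ be the Lebesgue average of $f_y$ over the ball. Then
$$(f_0+f_1)(\eta-\eta_v)=(f_1-\bar f_1)(1-\eta_v)-(f_0-\bar f_0)\eta_v,$$
so points whose ball has radius at most $r$ contribute $\mathcal O(r^{s'})$. Partition $[0,1]^d$ into $\mathcal O(r^{-d})$ cubes of diameter at most $r$. Every other point lies in a cube of mass at most $v$, so these points contribute $\mathcal O(vr^{-d})$. Taking $r=v^{1/(s'+d)}$ gives (7).

Since $\psi_k$ is $k$-Lipschitz, (6) and (7) imply
$$|R_k(M)-R_k(\infty)|\le Ck(k/M)^a.\tag{8}$$

The density $h_{k,M}$ in (6) depends on $k$. An ensemble can remove this dependence.

*Lemma 2:* Let $K=\mathcal O(\log N)$ and $q=\lceil c_0\log N\rceil$ with $c_0>0$ fixed. There are a constant $l>0$, sizes $M_1,\dots,M_L$ between $M_0=\lfloor lN\rfloor$ and $N$ with $L=\mathcal O(\log N)$, and distribution-free weights with $\sum_i|w_{k,i}|=\mathcal O(\log L)$, such that
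$$\Big|\sum_iw_{k,i}R_k(M_i)-\bar R_k\Big|\le N^{-1+o(1)}\qquad(q\le k\le K).$$
Here $\bar R_k=\mathbb E[\eta+(1-2\eta)\psi_k(\eta_V)]$, where $V\sim h_{q,M_0}$ is independent of $X$.

*Proof of Lemma 2:* Let $U_1,U_2,\dots$ be i.i.d. uniform, and let $V$ be the $(q+1)$th smallest of the first $M_0$. Let $\mathsf M$ be the first $M\ge M_0$ at which $k$ of $U_1,\dots,U_M$ lie below $V$. The event $\{\mathsf M=M\}$ depends only on the ranks of $U_1,\dots,U_M$, which are independent of the order statistics. On this event $V$ is the $(k+1)$th order statistic. Hence
$$h_{q,M_0}=\mathbb E\,h_{k,\mathsf M},\qquad \bar R_k=\mathbb E\,R_k(\mathsf M).$$
If $\mathsf M>N$, then at least $q+1$ of the $k$ smallest of $U_1,\dots,U_N$ have indices at most $M_0$. This has probability at most $2^Kl^q$, which is below $1/N$ for a small constant $l$.

It remains to reduce the number of sizes. Formula (6) is analytic in $M$ for $\operatorname{Re}M>k$, with
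$$|R_k(M)|\le\int|h_{k,M}|=\prod_{j=0}^k\frac{|M-j|}{\operatorname{Re}M-j}.$$
This is at most $C^{K+1}$ inside the ellipse with foci $M_0,N$ passing through $M_0/2$. Interpolation at $L$ Chebyshev points of $[M_0,N]$ therefore has error at most $C^{K+1}e^{-cL}$, and its Lagrange polynomials satisfy $\sum_i|\ell_i|=\mathcal O(\log L)$ [17, Theorems 8.2 and 15.2]. Some $L=\mathcal O(\log N)$ makes the error at most $1/N$.

The product is also at most $e$ on discs of radius $M_0/(4K+4)$ about points of $[M_0,N]$. Cauchy's estimate gives $|R_k'|\le CK/N$ on that interval. Round the nodes up to integers $M_i$, and set $w_{k,i}=\mathbb E[\ell_i(\mathsf M)\mathbf 1\{\mathsf M\le N\}]$. Truncation, interpolation and rounding each cost at most $N^{-1+o(1)}$. ∎

Our estimator has the form used in [5], with an intercept and with ensemble weights that depend on $k$:
$$\hat G=\alpha_0+\sum_{k\le K,\ k\text{ odd}}\alpha_k\Phi_k,\qquad\Phi_k=\sum_iw_{k,i}\hat R_{k,i}.\tag{9}$$

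**Theorem 1.** *Let $G$ be $H^2$ or $I$. For all $d,s$ and $\varepsilon>0$, there are designs with $\Lambda=\mathcal O(\log N)$ and estimators (9) such that, for every $B$,*
$$\limsup_{N\to\infty}\ (\log N)^\gamma\,\mathcal R(\hat G)\le C_\gamma^*+\varepsilon.$$

**Proof:** Fix a small $\tau>0$. Put $t_0=1-\tau$ and $\sigma=\frac2\pi(1-\tau)\log N$.

*Step 1: the polynomial.* Choose a real even entire $F_1$ of type at most 1 within $\beta_\gamma+\tau$ of $\kappa_\gamma$ on $\mathbb R$. Then
$$F(\zeta)=\sigma^{-\gamma}F_1(\sigma\zeta)-\tfrac{\gamma-1}{2}\zeta^2\log\sigma$$
is within $(\beta_\gamma+\tau)\sigma^{-\gamma}$ of $\kappa_\gamma$. Let $\zeta(t)=\operatorname{artanh}(t_0t)$ and $\chi(t)=t/\zeta(t)$. Both are analytic for $|t|<1/t_0$, where $|\operatorname{Im}\zeta|<\pi/4$. On $[-1,1]$ we have $0<\chi\le1/t_0$.

By (4), the even function $\chi^\gamma F(\zeta)$ is $\mathcal O(\sigma^3e^{\pi\sigma/4})$ on the circle $|t|=t_0^{-1/2}$. Its Taylor coefficients thus have absolute sum $\mathcal O(\sigma^3e^{\pi\sigma/4})$. Truncating at a degree $\mathcal O(\sigma)$ changes it by at most $\sigma^{-3}$ on $[-1,1]$.

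The function $\chi^\gamma\kappa_\gamma(\zeta)$ equals $\kappa_\gamma(t)-\frac{\gamma-1}2t^2\log\chi$. By (2), it differs from $\varphi$ by a fixed even $C^3$ function. Jackson's theorem approximates this difference within $\mathcal O(\sigma^{-9/4})$ by an even polynomial of degree $\mathcal O(\sigma^{3/4})$. By (5), its coefficients are at most $e^{o(\sigma)}$.

Adding the two polynomials gives $P$ of degree $n=\mathcal O(\log N)$ with
$$\sup_{|t|\le1}|\varphi(t)-P(t^2)|\le\frac{\beta_\gamma+\tau+o(1)}{(t_0\sigma)^\gamma},\qquad\sum_j|P_j|\le N^{(1-\tau)/2+o(1)}.\tag{10}$$

*Step 2: the weights.* Write $P(z)=P(1)+(1-z)Q(z)$, so that $Q$ has coefficients $Q_m=\sum_{j\le m}P_j-P(1)$. With $\Phi_{-1}=\frac12$ and $K=2n-1$, define
$$\hat G=P(1)+\sum_{m=0}^{n-1}\frac{Q_m}{b_m}\,(\Phi_{2m-1}-\Phi_{2m+1}).\tag{11}$$
This has the form (9), with $\sum_k|\alpha_k|\le N^{(1-\tau)/2+o(1)}$.

The low-order weights are much smaller. In (5), first fix $r$ small and then take $c_0$ small. This makes $\sum_{k<q}|\alpha_k|\le N^{a/2}$ for $q=\lceil c_0\log N\rceil$ and large $N$. Use the ensemble of Lemma 2 for $k\ge q$, and put $\Phi_k=\hat R_{k,1}$ for $k<q$. Then $\Lambda=\mathcal O(\log N)$.

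*Step 3: the error.* By Lemma 1, each $\Phi_k$ has standard deviation at most $N^{-1/2+o(1)}$. Its mean is within $N^{-1+o(1)}$ of $\bar R_k$ for $k\ge q$. For $k<q$ it is within $N^{-a+o(1)}$, by (7) and (8). Hence $\hat G$ is within $N^{-c}$ in $L^2$ of $\bar G=\alpha_0+\sum_k\alpha_k\bar R_k$.

All the $\bar R_k$ involve the same $\eta_V$, so (1) gives
$$\bar G=P(1)+\mathbb E\big[(1-2\eta)\Psi(\eta_V)\big],\qquad\Psi(\theta)=(1-2\theta)\,Q\big(4\theta(1-\theta)\big).$$
Since $P$ is uniformly bounded on $[0,1]$, Markov's inequality for polynomials gives $|Q|\le Cn^2$ and $|\Psi'|\le Cn^4$ there. By (7), replacing $\eta_V$ with $\eta$ changes $\bar G$ by at most $N^{-a+o(1)}$, and the result is $\mathbb E\,P(z)$. Now apply (10) and take $\tau$ small. ∎

## IV. Limits of the Basis

We next show that neither additional smoothness nor nonlinear processing improves on Theorem 1.

**Theorem 2.** *Let $G$ be $H^2$ or $I$. For all $d,s$ and $\varepsilon>0$, there is $B_0$ such that, if $B\ge B_0$ and $\Lambda=o(\log^2N)$, every sequence of error-rate estimators satisfies*
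$$\liminf_{N\to\infty}\ (\log N)^\gamma\,\mathcal R(\hat G)\ge C_\gamma^*-\varepsilon.$$

**Proof:** We first show that two laws of $z$ with nearly equal moments can produce nearly the same table. This lemma holds for any continuous symmetric $g$.

*Lemma 3:* Let $p=2(d+\lceil s\rceil)$ and $\Lambda=N^{o(1)}$. Fix $D\ge1$ and $\bar z,\tau\in(0,1)$. For each $N$, let $\mu_+,\mu_-$ be probability measures on points $z_1,\dots,z_J\in[0,\bar z]$, with $J\le\log^3N$ and $\mu_\pm\{z_j\}\le Dj^{-p}$. Suppose that, for some $\delta=\delta_N$,
$$\Big|\int z^n\,d(\mu_+-\mu_-)\Big|\le\delta\bar z^{\,n}\quad(n\ge1),\qquad\Lambda\Big(N\delta^2+\int z\,d(\mu_++\mu_-)\Big)\to0.\tag{12}$$
Then, for $B\ge B_0(d,s,D)$, every error-rate estimator satisfies
$$\mathcal R(\hat G)\ge\frac{1-\tau-o(1)}2\,\Big|\int\varphi(\sqrt z)\,d(\mu_+-\mu_-)\Big|.$$

*Proof of Lemma 3:* Fix $\bar z<\rho'<\rho<z_0<1$. Let $\theta_j<\frac12$ solve $4\theta_j(1-\theta_j)=z_j$ for $0\le j\le J$.

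*Step 1: two distributions.* Place two groups of balls in $[0,1]^d$. Each group has balls $j=0,\dots,J$ of radius $c(j+1)^{-2}$. The radii are summable, so for a small absolute $c$ we can arrange two separations. Each ball is farther than its own diameter from every other ball, and the groups are farther apart than the diameter of either.

Under hypothesis $\pm$, each of the two balls with index $j$ carries a rescaled copy of a fixed $C^\infty$ bump, with $P_X$-mass $a_j^\pm/2$. Here
$$a_j^\pm=(1-\tau)\mu_\pm\{z_j\}+N^{-1/4}j^{-p}\quad(j\ge1),\qquad a_0^\pm=\tau-N^{-1/4}\sum_{j=1}^Jj^{-p}.$$
Set $\eta=\theta_j$ in the first group and $\eta=1-\theta_j$ in the second. The less likely label in a group is its *minority* label. We call the two balls with $j=0$ the *noise balls*.

The priors are equal. On ball $j$, the derivatives of $f_0,f_1$ up to order $\lceil s\rceil$ are $\mathcal O(a_j^\pm(j+1)^p)=\mathcal O(D)$. Thus both pairs lie in $\mathcal F(d,s,B_0)$. Their functionals differ by $(1-\tau)\int\varphi(\sqrt z)\,d(\mu_+-\mu_-)$. By Le Cam's two-point inequality, it suffices to show that the total variation distance between the laws of the two tables tends to zero.

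*Step 2: reduction to a sum of vectors.* Put $m_1=\lfloor\log N/\log(1/\rho')\rfloor$ and $m_2=\lceil4\log N/\log(1/z_0)\rceil$. For large $N$,
$$m_1<m_2,\qquad N\bar z^{\,m_1}\le N^{-c},\qquad N\rho^{m_1}\ge N^c.\tag{13}$$

The *voters* of a held-out point are the labels of its training subsample in its own ball, in order of distance. If they run out, continue with independent artificial labels of the same law. Let $y$ indicate that the point has the minority label, and let $y_m$ indicate that this label wins among its first $2m-1$ voters. Define
$$\xi_0=y,\qquad\xi_m=(1-2y)y_m\quad(1\le m\le m_2).$$
Let $T_i$ be the sum of the vectors $\xi$ over held-out set $i$.

With probability $1-o(1)$, every subsample has at least $2m_2$ points in each ball and at least $M_i/4$ points in each group. This follows from Chernoff's bound, since each expected count exceeds $N^{1/2}$. On this event every recorded classifier uses neighbors from a single group. Chernoff's bound also gives $\psi_{2m-1}(\theta_j)\le z_j^m$. So, with probability $1-\mathcal O(LNz_0^{m_2})=1-o(1)$, no classifier with $k>2m_2$ predicts a minority label at any held-out point.

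On these events $N\hat R_{2m-1,i}$ equals $T_{i,0}+T_{i,m}$ for $m\le m_2$, and it equals $T_{i,0}$ for larger $m$. It therefore suffices to compare the laws of $(T_i)_{i\le L}$.

*Step 3: a variance bound.* Let $W\in[-1,1]$ be a function of a held-out point's ball and of $\xi_0,\dots,\xi_m$. Let $Z$ be its conditional mean given the training data. We claim that
$$\operatorname{Var}Z\le C(m+1)^2\,\mathbb E|W|/M_i.\tag{14}$$
Let $Z_1$ be the value after deleting the first training point. The deletion affects only held-out points that lie both in $\mathcal V$, with $k=2m+1$, and in the ball of $X_1$. Given all positions, the voters are i.i.d. with the law of their ball, both before and after the deletion. Cauchy–Schwarz therefore gives
$$\mathbb E[(Z-Z_1)^2\mid\text{positions}]\le4P_X(\mathcal V)^2\,w(X_1),$$
where $w(x)$ is the mean of $|W|$ for a held-out point in the ball of $x$. Since $\mathbb Ew(X_1)=\mathbb E|W|$, Lemma 1 and Efron–Stein give (14).

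*Step 4: the balls with $j\ge1$.* Let $S_i^\pm$ be their contribution to $T_i$. On a ball with parameters $(\theta,z)$, summing (1) gives
$$\mathbb E\xi_m=\sum_{n\ge m}b_nz^n(1-z)\quad(m\ge1),\qquad\mathbb E\xi_0=\tfrac12-\sum_{n\ge0}b_nz^n(1-z).$$
Each series begins at order $\max(m,1)$ and has coefficients of modulus at most 1. Also $\mathbb E|\xi_m|\le z^{\max(m,1)}$.

Put $v=\int z\,d(\mu_++\mu_-)+N^{-1/4}$. From (12), (14) and the conditional independence of the held-out points,
$$|\mathbb ES_{i,m}^+-\mathbb ES_{i,m}^-|\le CN\delta\bar z^{\,m},\qquad\operatorname{Var}S_{i,m}^\pm\le C(m+1)^2\bar z^{\,m}\,\frac{Nv}{l_i}.\tag{15}$$
By (13), all $S_{i,m}^\pm$ with $m>m_1$ vanish with probability $1-o(1)$.

*Step 5: the noise balls.* For a held-out point in a noise ball, consider the walk that steps up for a minority voter and down otherwise. It never exceeds zero with probability $(1-2\theta_0)/(1-\theta_0)>0$. In that case $\xi$ is $0$ or the unit vector $e_0$, according to the value of $y$.

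For $m\ge1$, we have $\xi=e_m$ if $y=0$ and the walk is positive only at time $2m-1$. Counting Dyck paths shows that this has probability at least
$$\frac cm\binom{2m-2}{m-1}\Big(\frac{z_0}4\Big)^m\ge c'\rho^m.$$
For each of the vectors $0,e_0,\dots,e_{m_1}$, apply (14) to the indicator that a point lies in a noise ball and produces that vector. By Chebyshev's inequality, the conditional probabilities given the training data all exceed half their means, for every $i$, except with probability $\mathcal O(\Lambda m_2^3/(N\rho^{m_1}))=o(1)$.

On this event we extract a Bernoulli part, as in [18]. For a small constant $c_1$, each held-out vector can be generated as follows. With probability $c_1\rho^m$, for $0\le m\le m_1$, the point lies in a noise ball and receives *mark* $m$, and a fair coin chooses between $\xi=0$ and $\xi=e_m$. Otherwise it is drawn from the remaining conditional law. Thus
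$$T_i=T_i'+\sum_{m\le m_1}\mathrm{Bin}(n_{i,m},\tfrac12)\,e_m,$$
where the coins are independent of the unmarked sums $T_i'$ and the mark counts $n_{i,m}$. By (13), all $n_{i,m}\ge c_1N\rho^m/2$ with probability $1-o(1)$.

*Step 6: comparison.* The noise balls have the same law under both hypotheses. Couple the experiments so that they share all training and held-out points in these balls, including the marks. Given everything except the coins, the two laws are translates of one product of binomial laws. The shifts are $\Delta_{i,m}=S_{i,m}^+-S_{i,m}^-$.

If $u_j$ are the $\mathrm{Bin}(n,\frac12)$ probabilities, then
$$\sum_j(\sqrt{u_j}-\sqrt{u_{j-1}})^2\le\sum_j\frac{(u_j-u_{j-1})^2}{u_j+u_{j-1}}=\frac2{n+1}.$$
By the triangle inequality, a shift by $\Delta$ makes this squared distance at most $2\Delta^2/(n+1)$. The squared distance is subadditive over products, and its square root bounds total variation. Convexity and (15) now bound the total variation distance by
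$$o(1)+C\Big(\sum_i\sum_{m\le m_1}\frac{\mathbb E\Delta_{i,m}^2}{N\rho^m}\Big)^{1/2}\le o(1)+C\sqrt{\Lambda(N\delta^2+v)}.$$
This tends to zero by (12), which proves Lemma 3. ∎

We now construct $\mu_\pm$. Let $\nu$ be a signed measure with $\|\nu\|=2$ whose Fourier transform vanishes on $[-\sigma,\sigma]$. Then
$$\Big|\int\tanh^{2n}x\,d\nu(x)\Big|\le Cn\,e^{-\pi\sigma/4}.\tag{16}$$
Indeed, $|\tanh\zeta|\le1$ on the strip $|\operatorname{Im}\zeta|\le\pi/4$, so $|1-\tanh^{2n}\zeta|\le n|\cosh\zeta|^{-2}$ there. Shifting the contour bounds the Fourier transform of $1-\tanh^{2n}$ by $Cne^{-\pi|\omega|/4}$. Parseval's identity and $\int d\nu=0$ give (16).

Fix a small $\tau>0$. By (3), choose $\phi\in\mathcal S_1$ with $\|\phi\|_1=1$ and $\int\kappa_\gamma\phi>\beta_\gamma-\tau$. Let $\nu_1$ put masses proportional to $\phi(jh)$ on the lattice points $jh$, normalized so that $\|\nu_1\|=2$.

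For small fixed $h$, Poisson summation shows that the Fourier transform of $\nu_1$ vanishes on $[-1,1]$. Convergence of Riemann sums gives $\int\kappa_\gamma\,d\nu_1>2(\beta_\gamma-\tau)$. The masses of $\nu_1$ decay faster than any power, and all its moments vanish. In particular, its positive and negative parts are probability measures.

Put $t_0=1-\tau$ and $\sigma=\frac2\pi(1+\tau)\log N$. Let $t(x)=t_0\tanh(|x|/\sigma)$ for $|x|\le\sigma^2$, and $t(x)=t_0$ otherwise. Let $\mu_\pm$ be the images of the two parts of $\nu_1$ under $x\mapsto t(x)^2$. They have $\mathcal O(\sigma^2)$ atoms. Listed in increasing order, these have masses at most $Dj^{-p}$, with $D$ independent of $N$.

Apply (16) to $\nu_1$ rescaled by $1/\sigma$. The truncation at $\sigma^2$ costs only $\mathcal O(nt_0^{2n}e^{-2\sigma})$, so the $n$th moments of $\mu_\pm$ differ by at most
$$Cnt_0^{2n}e^{-\pi\sigma/4}\le C't_0^{\,n}N^{-(1+\tau)/2}.$$
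Since $t(x)\le|x|/\sigma$, we also have $\int z\,d(\mu_++\mu_-)=\mathcal O(\sigma^{-2})$. Thus (12) holds with $\bar z=t_0$.

Finally, (2) gives a constant $c_2$ such that, uniformly in $x\in\mathbb R$,
$$\varphi(t(x))=\varphi(0)+\kappa_\gamma(t_0x/\sigma)+c_2(x/\sigma)^2+\mathcal O(|x/\sigma|^3).$$
Up to a multiple of $x^2$, the second term equals $(t_0/\sigma)^\gamma\kappa_\gamma(x)$. Integrating against $\nu_1$ yields
$$\int\varphi(\sqrt z)\,d(\mu_+-\mu_-)\ge2(\beta_\gamma-\tau)(t_0/\sigma)^\gamma-\mathcal O(\sigma^{-3}).$$
Apply Lemma 3 and take $\tau$ small. This proves Theorem 2. ∎

The same lemma restricts every functional, and it does so for much larger ensembles.

**Theorem 3.** *Let $g$ be continuous and symmetric, let $B\ge B_0(d,s,1)$ as in Lemma 3, and let $\Lambda=N^{o(1)}$. If some error-rate estimators have $\mathcal R\le N^{-\lambda+o(1)}$ with $0<\lambda\le\frac12$, then $\varphi$ extends analytically from $(-1,1)$ to*
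$$\Omega_\lambda=\{\tanh\zeta:\ |\operatorname{Im}\zeta|<\pi\lambda/2\}.$$
*Conversely, if $g$ is real analytic on $[0,1]$, some $\lambda>0$ is attained with $L=1$.*

**Proof:** Fix $t_0\in(0,1)$. Put $u(x)=\varphi(t_0\tanh x)$ and $\sigma=\frac2\pi\log N$. By (3), choose $\phi\in\mathcal S_\sigma$ with $\|\phi\|_1=2$ and $\int u\phi\ge A_\sigma(u)$. Map the positive and negative parts of $\phi\,dx$ to $[0,t_0^2]$ by $x\mapsto t_0^2\tanh^2x$.

Let $n_0=\lceil\log^2N\rceil$. By Carathéodory's theorem, each image can be replaced by a probability measure on that interval with at most $n_0+2$ atoms, keeping the first $n_0$ moments and the integral of $\varphi(\sqrt z)$. The $n$th moments then differ by at most $Ct_0^{\,n}N^{-1/2}$. This follows from (16) for $n\le n_0$, and from the trivial bound $t_0^{2n}$ for $n>n_0$.

Multiply both measures by $\vartheta=\Lambda^{-1}(\log N)^{-3p}$, and put the remaining mass at $z_1=0$. Lemma 3 applies with $D=1$, $\bar z=t_0$ and $\tau=\frac12$. It gives $\mathcal R\ge(\frac14-o(1))\vartheta A_\sigma(u)$. Since $A_\sigma$ is monotone in $\sigma$,
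$$A_\sigma(u)\le e^{-(\pi\lambda/2-o(1))\sigma}\qquad(\sigma\to\infty).$$
Choose approximants $F_n$ of type at most $n$ with errors of this size. By (4), the series $\sum_n(F_{n+1}-F_n)$ converges locally uniformly for $|\operatorname{Im}\zeta|<\pi\lambda/2$. So $u$ extends to this strip, and $\varphi$ extends to $t_0\Omega_\lambda$. The set $\Omega_\lambda$ is a convex lens containing 0, so letting $t_0\to1$ proves the first claim.

For the converse, symmetry makes $g$ an analytic function of $z$ on $[0,1]$. It therefore has polynomial approximants of degree $n$ with error $\mathcal O(e^{-cn})$. Use (11) with $M_1=N$ and $\Phi_k=\hat R_{k,1}$. By (5), (8) and Lemma 1, the risk is at most $Ce^{-cn}+C^nN^{-a}$. Take $n$ to be a small multiple of $\log N$. ∎

For $g$ analytic near $\eta=\frac12$, a polynomial rate is therefore possible if and only if $g$ is analytic on all of $[0,1]$. Moreover, $\Omega_{1/2}$ is the unit disc. The parametric rate thus requires $g$ to be analytic throughout the interior of the lemniscate $|4\eta(1-\eta)|=1$.

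## V. Numerical Consequences

For the Hellinger distance, $C_1^*=0.4400\ldots$. The table evaluates the leading term of the optimal risk. These are values of the asymptotic formula, not simulation results.

| $N$ | $10^4$ | $10^6$ | $10^8$ | $10^{16}$ |
|---|---|---|---|---|
| $C_1^*/\log N$ | 0.048 | 0.032 | 0.024 | 0.012 |

Halving the error requires squaring the sample size.

Even an analytic functional can miss the parametric rate. For $g=3z/(1+3z)$, the function $\varphi$ has poles at $\pm i/\sqrt3=\tanh(\pm i\pi/6)$. Theorem 3 gives $\lambda\le\frac13$, so the MSE exponent cannot exceed $2/3$ at any smoothness $s$.

## VI. Conclusion

We determined the accuracy with which $k$-NN error rates identify the Hellinger distance and the mutual information. The optimal worst-case errors are $\beta_1\pi/(2\log N)$ and $\beta_2\pi^2/(4\log^2N)$, with constants that are exact in the limit of a large Hölder radius. They depend on neither dimension nor smoothness. An ensemble of $\mathcal O(\log N)$ training sizes approaches them by aligning the biases of the basis functions. Our lower bounds let all values of $k$ share one held-out set but give different subsamples separate sets, and we have not treated a single set shared by several subsamples.
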